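\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\der}{\mathrm{d}}

\begin{document}

\title{An Optimal Dividend and Risk Control Problem at Fixed Dates:\\ Exact Solution under Cheap Reinsurance with Exponential Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the problem of optimal dividends and dynamic reinsurance for an insurer that can pay dividends only on prescribed deterministic dates. The risk is a compound Poisson process with an exponential moment, a Brownian motion, or their sum. Reinsurance is cheap, in the sense that insurer and reinsurer use the same exponential premium principle. Every per-claim treaty is allowed, provided that no retained claim can exceed the current surplus. The value function is an explicit transform of the price of a Bermudan put with the same dates, and a barrier strategy is optimal for every such claim law and every calendar. For equally spaced dates the barrier is an explicit series. Two further results concern Brownian risk. At every frequency, equally spaced dates are strictly better than any given unannounced random renewal calendar with the same mean gap, once the initial surplus is small enough. Under expected value premiums, cheap or not, the same quantities solve the problem with spacing $h\downarrow0$ up to an error that is exponentially small in $h^{-1/2}$.
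\end{abstract}

\section{Introduction}

The joint choice of dividends and reinsurance is a central problem of risk theory. When dividends can be paid at any time and the surplus is a diffusion, it was solved for proportional reinsurance by H{\o}jgaard and Taksar \cite{HT} and Taksar \cite{T} under the expected value principle, and by Zhou and Yuen \cite{ZY} under the variance principle. The Cram\'er--Lundberg model is much less explicit. There, Azcue and Muler \cite{AM} describe the value function as a viscosity solution, and the optimal dividends follow a band strategy.

Actual companies pay dividends on dates fixed in advance. This makes the Hamilton--Jacobi--Bellman (HJB) equation parabolic, and with reinsurance it is also fully non-linear. The usual remedy is to replace the calendar by a random one \cite{ABT,ACT,ATW,NPYY}. Kelbert and Moreno-Franco \cite{KM} brought reinsurance into this setting. They point to the lack of analytical tractability of discrete dates, and they solve the diffusion model with Poisson dates. Fixed transaction costs were later added to that model \cite{FC}. For deterministic dates, Keppo, Reppen and Soner \cite{KRS} characterize the value of a model with equity issuance as a fixed point and compute it numerically. In optimal stopping, Saarinen and Taipale \cite{ST} reach fixed dates as a limit of Erlang dates. We know of no exact solution of a dividend problem with fixed dates and continuously adjusted reinsurance.

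In this paper we give such a solution, for the Cram\'er--Lundberg model as well as for its diffusion approximation. We make two assumptions. First, reinsurance is cheap and is priced by the exponential principle \cite{G} with parameter $c$, whereas \cite{KM} uses the expected value principle. For Brownian risk this is the variance principle. Second, the treaty must leave the insurer able to pay each claim in full, which is automatic for Brownian risk. We prove that
\begin{equation}\label{intro}
V(x)=\frac1c\,\min_{y>0}\Big\{y\,[e^{cx}-1]+\int_y^\infty \mathrm{Put}(w)\,\frac{\der w}{w}\Big\},\qquad x>0,
\end{equation}
where $\mathrm{Put}$ is the price of a put option with strike $1$ that can be exercised on the dividend dates. If $K(t)$ is its exercise boundary, it is optimal to pay out the excess over $-c^{-1}\ln K(t)$ at date $t$. The optimal treaty is explicit too. Bands never appear, and no condition on the shape of the claim law is needed.

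For Brownian risk we draw two consequences. The first compares calendars without a high-frequency limit. For each mean gap and each non-degenerate renewal law, equal spacing gives a strictly larger value than unannounced renewal dates when the initial surplus is small. The second concerns the model of \cite{KM} itself, at equally spaced dates with small spacing. We give its value and a barrier in closed form, with an exponentially small error.

Several known ideas enter the proof. Replacing a wealth equation by a static budget is the martingale method of portfolio theory \cite{CH}. Decomposing a monotone control into stopping times is classical in singular control \cite{EK}. Writing an option price through a running maximum goes back to Darling, Liggett and Taylor \cite{DLT}, and in general form to Bank, El Karoui and F\"ollmer \cite{BE,BF}. Perpetual Bermudan options were priced by Wiener--Hopf methods in \cite{BL}. The observation that brings these tools to bear is that, under the two assumptions above, the whole reinsurance control collapses to the single constraint \eqref{budget}.

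Section \ref{S2} formulates the problem and proves a verification theorem. Section \ref{S3} constructs the barrier (Theorem \ref{main}), compares calendars (Theorem \ref{cal}) and treats expected value premiums (Theorem \ref{ev}). Section \ref{S4} gives two numerical examples. The results of Section \ref{S3} are proved in the Appendix.

\section{Formulation of the problem}\label{S2}

Claims arrive according to a Poisson random measure $N(\der t,\der z)$ with intensity $\der t\,\nu(\der z)$, where $\nu$ is a finite measure on $(0,\infty)$. Let $W$ be an independent Brownian motion and let $\sigma\ge0$. Either $\sigma$ or $\nu$ may vanish, but not both. Fix $c>0$ with $\int e^{cz}\nu(\der z)<\infty$. Under the exponential principle, covering a share $v$ of the Brownian risk and an amount $I(z)$ of each claim $z$ costs
\[
\kappa(v,I)=\frac{c\sigma^2v^2}{2}+\frac1c\int [e^{cI(z)}-1]\,\nu(\der z)
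\]
per unit of time. The insurer collects $\kappa_0=\kappa(1,\mathrm{id})$, so its gain before reinsurance is
\[
G_t=\kappa_0t+\sigma W_t-\int_{(0,t]}\int z\,N(\der s,\der z).
\]
The process $e^{-cG}$ is a martingale, that is, $c$ is the adjustment coefficient of the portfolio. Conversely, every portfolio of this type that has an adjustment coefficient can be written in this way. Our assumption is that the reinsurer uses the same $c$.

A \emph{calendar} $\T$ is either a non-empty deterministic set $\{T_1<T_2<\cdots\}\subset[0,\infty)$, finite or tending to infinity, or the half-line $[0,\infty)$. At time $t$ the insurer retains a share $u_t$ of the Brownian risk and an amount $R_t(z)$ of a claim $z$. With cumulative dividends $L$, the surplus starts from $X_{0-}=x$ and follows
\begin{equation}\label{sde}
\der X_t=[\kappa_0-\kappa(1-u_t,\mathrm{id}-R_t)]\,\der t+\sigma u_t\,\der W_t-\int R_t(z)\,N(\der t,\der z)-\der L_t .
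\end{equation}
The strategy $(u,R,L)$ is \emph{admissible} if the following hold. The retentions are predictable and satisfy
\begin{equation}\label{adm}
0\le u_t\le1,\qquad 0\le R_t(z)\le\min\{z,X_{t-}\}.
\end{equation}
The process $L$ is adapted, right-continuous and non-decreasing, $L_{0-}=0$, the measure $\der L$ is carried by $\T$, and no dividend exceeds the surplus available. Given $\delta>0$, the value function is
\begin{equation}\label{val}
V(x)=\sup\E\Big[\int_{[0,\tau_0]}e^{-\delta t}\,\der L_t\Big],\qquad \tau_0=\inf\{t:X_t<0\},
\end{equation}
where the supremum is over admissible strategies.

No jump takes $X$ below zero, so $X_{\tau_0}=0$ when $\tau_0<\infty$. Ceding all risk freezes the surplus. We may therefore set $u=R=0$ and $\der L=0$ after $\tau_0$, and assume from now on that $X\ge0$ at all times.

\begin{rem}
If $\nu=0$ and $\eta=c\sigma^2/2$, then \eqref{sde} reads
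\[
\der X_t=[\eta-\eta(1-u_t)^2]\,\der t+\sigma u_t\,\der W_t-\der L_t,
\]
and \eqref{val} is the usual problem of dividends until ruin. If $\nu\neq0$, the bound $R_t\le X_{t-}$ is a real restriction. It forbids the shareholders to profit from defaulting on a large claim.
\end{rem}

\subsection{The candidate strategy and a verification theorem}

Let $\Q$ have density $e^{-cG_t}$ with respect to $\Pro$ on $\mathcal F_t$. We work on the canonical space, with the natural enlargement of the filtration \cite{B}, so that $\Q$ exists on the whole time axis. Under $\Q$, the process $W^{\Q}_t=W_t+c\sigma t$ is a Brownian motion and $N$ has intensity $e^{cz}\,\der t\,\nu(\der z)$. Put
\[
S_t=cG_t-\delta t .
\]
Under $\Q$ this is a L\'evy process without positive jumps, and $\EQ[e^{S_t}]=e^{-\delta t}$. By continuity, $\EQ[e^{\theta S_1}]<1$ for some $\theta>1$. The maximal inequality for the supermartingale $e^{\theta S}$ then gives
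\begin{equation}\label{int}
S_t\to-\infty\quad\Q\text{-a.s.},\qquad \EQ\Big[\sup_{t\ge0}e^{S_t}\Big]<\infty .
\end{equation}
For a function $K:\T\to(0,1]$, taken constant if $\T=[0,\infty)$, define
\[
\Lambda_t=\sup_{s\in\T,\ s\ge t}K(s)\,e^{S_s-S_t},\qquad \Lambda_t^+=\sup_{s\in\T,\ s>t}K(s)\,e^{S_s-S_t},\qquad\Lambda=\Lambda_0,
\]
with $\sup\emptyset=0$. We call $K$ a \emph{boundary} for $\T$ if
\begin{equation}\label{bd}
\EQ[\Lambda_t]=1\qquad\text{for every }t\in\T .
\end{equation}
The next lemma is the argument of \cite{DLT,BF}.

\begin{lema}\label{put}
Let $K$ be a boundary and let $w>0$. For every stopping time $\tau$ with values in $\T\cup\{\infty\}$,
\begin{equation}\label{putineq}
\EQ[e^{S_\tau}-w;\ \tau<\infty]\le\EQ[(\Lambda-w)^+]=:\mathrm{Put}(w).
\end{equation}
Equality holds for $\tau=\inf\{t\in\T:K(t)e^{S_t}>w\}$.
\end{lema}

\begin{proof}
By the strong Markov property and \eqref{bd}, $\EQ[\Lambda_\tau\mid\mathcal F_\tau]=1$ on $\{\tau<\infty\}$. Hence the left side equals $\EQ[e^{S_\tau}\Lambda_\tau-w;\tau<\infty]$, and $e^{S_\tau}\Lambda_\tau\le\Lambda$. For the stated $\tau$ we have $\{\tau<\infty\}=\{\Lambda>w\}$, and $e^{S_\tau}\Lambda_\tau=\Lambda$ on this event.
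\end{proof}

The left side of \eqref{putineq} equals $\E[e^{-\delta\tau}(1-we^{-S_\tau});\tau<\infty]$. So $\mathrm{Put}(w)$ is the price, at interest rate $\delta$, of a put on the asset $we^{-S_t}$ with strike $1$ and exercise dates $\T$.

Let $x>0$. The map $y\mapsto\EQ[\max\{1,\Lambda/y\}]$ is continuous and decreases from $\infty$ to $1$, strictly where it exceeds $1$. Hence there is a unique $y>0$ with
\begin{equation}\label{y}
\EQ[\max\{1,\Lambda/y\}]=e^{cx}.
\end{equation}
Define
\begin{equation}\label{Lstar}
L^*_t=\frac1c\ln^+\Big[\sup_{s\in\T,\ s\le t}\frac{K(s)e^{S_s}}{y}\Big],\qquad Y_t=y\,e^{cL^*_t-S_t},\qquad p(t,w)=\EQ[\max\{w,\Lambda_t^+\}].
\end{equation}
The candidate retentions are obtained by putting $w=Y_{t-}$ in
\begin{equation}\label{treaty}
u^*_t=\frac{\EQ[\Lambda^+_t;\ \Lambda_t^+>w]}{p(t,w)},\qquad R^*_t(z)=z-\frac1c\ln\frac{p(t,we^{cz})}{p(t,w)} .
\end{equation}
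At time $0$ and at the dates of a discrete calendar the retentions have no effect, and we set them to zero.

\begin{teor}[Verification theorem]\label{ver}
Let $K$ be a boundary for $\T$. Then $V(0)=0$, and for $x>0$ formula \eqref{intro} holds, with the minimum attained at the solution $y$ of \eqref{y}. Equivalently,
\begin{equation}\label{V}
V(x)=\frac1c\,\EQ\Big[\Lambda\ln^+\frac{\Lambda}{y}\Big].
\end{equation}
The strategy $(u^*,R^*,L^*)$ is admissible and optimal, and its surplus is
\begin{equation}\label{Xstar}
X^*_t=\frac1c\ln\frac{p(t,Y_t)}{Y_t}.
\end{equation}
It is a barrier strategy: at each $t\in\T$ it pays exactly the excess of the surplus over
\[
b(t)=-\frac1c\ln K(t).
\]
Both the retained amount $R^*_t(z)$ and the ceded amount $z-R^*_t(z)$ are non-decreasing in $z$.
\end{teor}

\begin{proof}
\emph{The budget.} Take an admissible strategy and put $m_t=e^{c[X_t+L_t]}$. The drift in \eqref{sde} equals
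\[
c\sigma^2\Big[u_t-\frac{u_t^2}2\Big]+\frac1c\int[1-e^{-cR_t(z)}]\,e^{cz}\nu(\der z).
\]
Write $\widetilde N^{\Q}$ for $N$ compensated under $\Q$. By It\^o's formula, \eqref{sde} is equivalent to
\begin{equation}\label{m}
\frac{\der m_t}{m_{t-}}=c\sigma u_t\,\der W^{\Q}_t+\int[e^{-cR_t(z)}-1]\,\widetilde N^{\Q}(\der t,\der z),\qquad m_0=e^{cx}.
\end{equation}
Thus $m$ is a positive local martingale under $\Q$, hence a supermartingale. Since $X\ge0$, we have $e^{cL_t}\le m_t$, and monotone convergence gives
\begin{equation}\label{budget}
\EQ[e^{cL_\infty}]\le e^{cx}.
\end{equation}

\emph{The upper bound.} For $\ell\ge0$ let $\tau(\ell)=\inf\{t\geq 0:L_t>\ell\}$. This stopping time has values in $\T\cup\{\infty\}$. By Fubini's theorem and the change of measure,
\begin{align*}
\E\Big[\int_{[0,\infty)} e^{-\delta t}\der L_t\Big]&=\int_0^\infty\EQ[e^{S_{\tau(\ell)}};\ \tau(\ell)<\infty]\,\der\ell,\\
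\EQ[e^{cL_\infty}]-1&=\int_0^\infty ce^{c\ell}\,\Q(\tau(\ell)<\infty)\,\der\ell .
\end{align*}
For any $y>0$, Lemma \ref{put} and \eqref{budget} now yield
\begin{align}
\E\Big[\int_{[0,\infty)} e^{-\delta t}\der L_t\Big]&=\frac yc\big\{\EQ[e^{cL_\infty}]-1\big\}+\int_0^\infty\EQ[e^{S_{\tau(\ell)}}-ye^{c\ell};\ \tau(\ell)<\infty]\,\der\ell\notag\\
&\le\frac yc\,[e^{cx}-1]+\frac1c\int_y^\infty\mathrm{Put}(w)\,\frac{\der w}{w}.\label{upper}
\end{align}
The last integral is finite, because $\Q(\Lambda>w)\le w^{-\theta}$ with $\theta>1$. For $x=0$, letting $y\to\infty$ gives $V(0)=0$.

\emph{Equality for $L^*$.} Let $x>0$ and let $y$ solve \eqref{y}. Then $e^{cL^*_\infty}=\max\{1,\Lambda/y\}$, so \eqref{budget} is an equality. The time $\tau(\ell)$ associated with $L^*$ is the optimal time of Lemma \ref{put} for $w=ye^{c\ell}$. Hence \eqref{upper} is an equality too. Its right side equals \eqref{V}, because $y[e^{cx}-1]=\mathrm{Put}(y)$ and
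\begin{equation}\label{elem}
\int_y^\infty(\Lambda-w)^+\frac{\der w}{w}=\Lambda\ln^+\frac\Lambda y-(\Lambda-y)^+.
\end{equation}
It remains to show that $L^*$ can be financed within \eqref{adm}.

\emph{Admissibility.} Let $m^*_t=\EQ[e^{cL^*_\infty}\mid\mathcal F_t]$. We have $e^{cL^*_\infty}=e^{cL_t^*}\max\{1,\Lambda_t^+/Y_t\}$, and $\Lambda^+_t$ is independent of $\mathcal F_t$. Therefore
\[
m^*_t=e^{cL^*_t}\,\frac{p(t,Y_t)}{Y_t}=e^{c[X^*_t+L^*_t]},\qquad m^*_0=e^{cx},
\]
with $X^*$ defined by \eqref{Xstar}. By martingale representation \cite[Theorem III.4.34]{JS}, $\der m^*/m^*_-$ is the sum of an integral against $W^{\Q}$ and an integral against $\widetilde N^{\Q}$. We identify the integrands.

Almost surely no claim falls on a date of a discrete calendar. If $\T=[0,\infty)$, then $L^*$ is continuous after time $0$, because $S$ has no positive jumps. In both cases a claim $z$ at time $t$ multiplies $Y$ by $e^{cz}$ and leaves $L^*$ unchanged. So it multiplies $m^*$ by $e^{-cR^*_t(z)}$, and the jump integrand is $e^{-cR^*_t(z)}-1$.

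Suppose that $\sigma>0$. If the next date after $t$ is $T$, then $\Lambda^+_t=e^{S_T-S_t}\Lambda_T$ has an independent lognormal factor. Hence $p$ is $C^{1,2}$ between dates. After the last date, if there is one, $p(t,w)=w$. If $\T=[0,\infty)$, then $\sup_tS_t$ is exponentially distributed, so $p$ is independent of $t$ and smooth on $[K,\infty)$, where $Y$ takes its values. In all cases $p_w(t,w)=\Q(\Lambda_t^+\le w)$. By It\^o's formula, the Brownian integrand is $c\sigma[1-Yp_w/p]=c\sigma u^*$.

Thus $m^*$ solves \eqref{m} with $(u^*,R^*)$, and so $X^*$ solves \eqref{sde}. This holds under $\Pro$ as well, since the two measures are locally equivalent. Now $p(t,w)$ is non-decreasing in $w$, while $p(t,w)/w$ is non-increasing and at least $1$. These facts give $X^*\ge0$, the bounds $0\le R^*_t(z)\le\min\{z,X^*_{t-}\}$, and the monotonicity of $R^*_t(z)$ and $z-R_t^*(z)$. Clearly $0\le u^*\le1$.

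\emph{The barrier.} For $t\in\T$ we have $Y_t\ge K(t)$, and $\der L^*$ is carried by the times at which $Y_t=K(t)$. Moreover $p(t,K(t))=\EQ[\Lambda_t]=1$. By \eqref{Xstar}, $X^*_t\le b(t)$ for all $t\in\T$, with equality whenever a dividend is paid.
\end{proof}

\begin{rem}
When $X^*_t>0$, equation \eqref{Xstar} determines $Y_t$ from $X_t^*$. When $X^*_t=0$, all risk is ceded. So \eqref{treaty} is a feedback rule in time and surplus.
\end{rem}

\section{Constructing the boundary and describing the optimal barrier strategy}\label{S3}

\subsection{Arbitrary, equally spaced and continuous dates}

\begin{teor}\label{main}
In the model of Section \ref{S2}, every calendar has a boundary $K$. Hence the value function is given by \eqref{intro} and \eqref{V}, and the barrier strategy at $b(t)=-c^{-1}\ln K(t)$ with the treaty \eqref{treaty} is optimal.
\end{teor}

For a finite calendar the proof computes $K$ backwards, by solving one scalar equation for each date. In the two time-homogeneous cases no recursion is needed.

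\begin{prop}\label{explicit}
\begin{enumerate}
\item[(i)] Let $\T=\{r,r+h,r+2h,\dots\}$, with $r\ge0$ and $h>0$. The optimal barrier is constant and equals
\begin{equation}\label{bh}
b^h=\frac1c\sum_{n\ge1}\frac1n\,\E\big[(e^{-\delta nh}-e^{-cG_{nh}})^+\big].
\end{equation}
Under $\Q$, the variable $\Lambda$ has the law of $\exp\{S_r+M_h-cb^h\}$, where $M_h$ is independent of $S_r$ and
\begin{equation}\label{spitzer}
\EQ[e^{\theta M_h}]=\exp\Big\{\sum_{n\ge1}\frac1n\,\EQ[e^{\theta S_{nh}}-1;\ S_{nh}>0]\Big\},\qquad\theta\le1 .
\end{equation}
\item[(ii)] Let $\T=[0,\infty)$. If $\sigma=0$ and $c\kappa_0\le\delta$, then $V(x)=x$. Otherwise let $\beta$ be the unique positive root of $\ln\E[e^{c\beta G_1}]=\delta[1+\beta]$, and put $\alpha=1+\beta$. The optimal barrier is $b^0=c^{-1}\ln[\alpha/\beta]$, and for $0\le x\le b^0$,
\begin{gather*}
V(x)=\frac1{c\beta}\big\{\beta[e^{cx}-1]\big\}^{\beta/\alpha},\qquad u^*=\alpha[1-e^{-cx}],\\
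R^*(z)=x-\frac1c\ln\big\{1+[e^{cx}-1]e^{-\alpha cz}\big\}.
\end{gather*}
\end{enumerate}
\end{prop}

For $\nu=0$, part (ii) belongs to the variance premium model of \cite{ZY}, and we claim no novelty for that case. With jumps it says that, once $c$ is given, the claim law enters the solution only through the number $\beta$.

\subsection{Fixed dates against renewal dates}\label{S32}

For $\vartheta>0$ put
\begin{equation}\label{par}
k=\frac\vartheta2+\frac\delta\vartheta,\qquad a=\frac\vartheta2-\frac\delta\vartheta,\qquad\beta=\frac{2\delta}{\vartheta^2},\qquad\alpha=1+\beta .
\end{equation}
In this subsection $\nu=0$ and $\vartheta=c\sigma$, so that $S_t=\vartheta[W^{\Q}_t-kt]$. Let $\Phi$ be the standard normal distribution function. Formula \eqref{bh} becomes $b^h=-c^{-1}\ln K_h$, where
\begin{equation}\label{Kh}
K_h=\exp\Big\{-\sum_{n\ge1}\frac1n\big[e^{-\delta nh}\Phi(a\sqrt{nh})-\Phi(-k\sqrt{nh})\big]\Big\}.
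\end{equation}

Consider now random dates, independent of $W$. The first date has any law on $[0,\infty)$. The later gaps are independent of it and i.i.d., with law $F$ on $(0,\infty)$ and Laplace transform $\widehat F$. As in \cite{KM}, dates are not announced: the insurer observes $W$ and the dates that have already occurred. Write $V^F$ for the resulting value function. Write $V^h$ for the value function of the calendar in Proposition \ref{explicit}(i), with any fixed $r$.

\begin{teor}\label{cal}
Let $\nu=0$, and let $c,\sigma,\delta,h>0$ be arbitrary. Suppose that $F$ has mean $h$ and is not a point mass. Then
\[
D(\lambda)=\frac1\lambda\ln\frac{1-e^{-\lambda h}}{1-\widehat F(\lambda)}
\]
is positive for all $\lambda>0$, and
\[
\limsup_{x\downarrow0}\frac{V^F(x)}{V^h(x)}\le\exp\Big\{-\frac\delta\pi\int_0^{\pi/2}D\Big(\delta+\frac{a^2}{2\sin^2\varphi}\Big)\der\varphi\Big\}<1 .
\]
\end{teor}

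We compare the calendars at small $x$ because the choice of the first date then has no influence. The theorem does not rank them for every $x$, and it does not cover irregular calendars that are announced in advance.

\subsection{Expected value premiums}

We return to the model of \cite{KM},
\begin{equation}\label{km}
\der X_t=\{\eta-[1-u_t]\mu\}\der t+\sigma u_t\,\der W_t-\der L_t,\qquad 0\le u_t\le1,\quad\mu\ge\eta>0,\quad\sigma>0 .
\end{equation}
Let $U(r,x)$ be the value \eqref{val} for these dynamics and the dates $r,r+h,\dots$, where $0<r\le h$. Put
\[
\Lg^uv=\tfrac12\sigma^2u^2v_{xx}+\{\eta-[1-u]\mu\}v_x-\delta v,
\]
and let $\theta_-<0<\theta_+$ be the roots of $\frac12\sigma^2\theta^2+\eta\theta=\delta$.

We use the following facts about continuous dividends \cite{HT,T}. The value function $V_\infty$ is continuous on $[0,\infty)$, concave, $C^2$ on $(0,\infty)$ and zero at $0$. There are levels $0\le b_1<b_\infty$ such that $V_\infty'(b_\infty)=1$, $V''_\infty(b_\infty)=0$ and $\max_u\Lg^uV_\infty=0$ on $(0,b_\infty)$. The maximum is attained by a Lipschitz function $u_\infty(x)$ that equals $1$ for $x\ge b_1$. All these objects are explicit, and $b_1=0$ when $\mu\ge2\eta$.

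In this subsection we take $\vartheta=\sigma|\theta_-|$ in \eqref{par} and \eqref{Kh}, and $S_t=\vartheta[W^{\Q}_t-kt]$. Define
\begin{gather}
H_h=\frac1{2k^2h}\exp\Big\{-2\sum_{n\ge1}\frac{\Phi(-k\sqrt{nh})}{n}\Big\},\label{Hh}\\
b_2^h=b_\infty+\frac{\ln H_h}{\theta_+-\theta_-},\qquad C_h=\frac\alpha\beta K_hH_h^{1/\alpha}.\label{b2}
\end{gather}
With $\Lambda=K_he^{S_r+M_h}$ as in Proposition \ref{explicit}(i), and $w(x)=K_he^{\theta_-[x-b^h_2]}$, set
\begin{equation}\label{v}
v(r,x)=\frac1{|\theta_-|}\,\EQ\Big[\Lambda\ln^+\frac{\Lambda}{w(x)}-\max\{w(x),\Lambda\}\Big].
\end{equation}

\begin{teor}\label{ev}
Fix $\mu\ge\eta>0$ and $\sigma,\delta>0$, and let
\[
\varepsilon_h=\sqrt h\,\exp\Big\{-\frac{\sqrt{2\pi}\,[b_\infty-b_1]}{\sigma\sqrt h}\Big\}.
\]
As $h\downarrow0$, uniformly in $r\in(0,h]$ and $x\ge0$,
\[
U(r,x)=\begin{cases}C_hV_\infty(x)+O(\varepsilon_h)&\text{if }x\le b_1,\\ v(r,x)+O(\varepsilon_h)&\text{if }x\ge b_1.\end{cases}
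\]
The strategy that retains $u_\infty(X_t)$ and pays the excess over $b^h_2$ at each date is optimal up to $O(\varepsilon_h)$.
\end{teor}

Neither $b_2^h-b_\infty$ nor $C_h$ depends on the price $\mu$ of reinsurance. Moreover, the gain from adapting the retention to the calendar is smaller than every power of $h$.

\section{Numerical results}\label{S4}

Take first $\sigma=0$ and exponential claims of mean $1$ arriving at rate $1$, with $\kappa_0=1.25$ and $\delta=0.05$. Then $c=0.2$ and $\beta=1.25$. For continuous dividends, Proposition \ref{explicit}(ii) gives $b^0=5\ln1.8\approx2.94$ and
\[
V(x)=4\{1.25\,[e^{x/5}-1]\}^{5/9}\qquad\text{for }x\le b^0 .
\]

Next take $\nu=0$ with $\delta=1.5$, $\sigma=0.5$ and $\eta=0.7$, the parameters of the cheap example in \cite{KM}. In the model of Section \ref{S2} they give $c=5.6$ and $\vartheta=2.8$. Proposition \ref{explicit} yields the barriers below.
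\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Calendar&continuous&$h=1/2$&$h=1$\\\hline
Optimal barrier&$0.229$&$0.068$&$0.032$\\\hline
\end{tabular}
\end{center}
With continuous dividends the retention reaches $1$ at the barrier. At fixed dates, \eqref{treaty} gives $u^*<1$ between dates, so the firm still buys reinsurance just after a payment. This parallels the reversal of the two thresholds found in \cite{KM} for infrequent Poisson dates.

\appendix
\section{Proofs of the results of Section \ref{S3}}

\subsection{Proofs of Theorem \ref{main} and Proposition \ref{explicit}}

\begin{proof}[Proof of Theorem \ref{main}]
If $\T=[0,\infty)$, take $K=1/\EQ[\sup_te^{S_t}]$, which is positive by \eqref{int}.

If $\T=\{T_1,\dots,T_n\}$, put $K(T_n)=1$. Suppose that \eqref{bd} holds at $T_{i+1}$. Then $\Lambda^+_{T_i}$ has mean $q_i=e^{-\delta[T_{i+1}-T_i]}<1$. The map $w\mapsto\EQ[\max\{w,\Lambda^+_{T_i}\}]$ is continuous and lies between $w$ and $w+q_i$. So it equals $1$ at some point $K(T_i)\in[1-q_i,1]$, and \eqref{bd} holds at $T_i$.

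For an infinite calendar, let $K^n$ be a boundary for the first $n$ dates, extended by zero. Along a subsequence, $K^n(T_i)\to K(T_i)\in[1-q_i,1]$ for every $i$. Since $S_{T_j}\to-\infty$, the suprema defining $\Lambda_{T_i}$ converge almost surely. By \eqref{int} and dominated convergence, $K$ satisfies \eqref{bd}. The remaining claims follow from Theorem \ref{ver}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{explicit}]
(i) Let $M_h$ have the law of $\max_{n\ge0}S_{nh}$. The constant $K=1/\EQ[e^{M_h}]$ satisfies \eqref{bd}. Formula \eqref{spitzer} is Spitzer's identity \cite{Sp}. It extends from $\theta\le0$ to $\theta\le1$ by analytic continuation, since $\EQ[e^{S_{nh}}]=e^{-\delta nh}$. Taking $\theta=1$ and returning to $\Pro$ gives \eqref{bh}.

(ii) If $\sigma=0$ and $c\kappa_0\le\delta$, then $S$ is non-increasing, so $K=1$ and the barrier is $0$. Otherwise consider the convex function
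\[
\ln\EQ[e^{\theta S_1}]=\ln\E[e^{c[\theta-1]G_1}]-\delta\theta .
\]
It is $0$ at $0$, is negative at $1$ and tends to infinity. Its only positive root is therefore $\alpha>1$. As $S$ has no positive jumps, optional stopping shows that $\sup_tS_t$ is exponential with rate $\alpha$. Hence $K=\beta/\alpha$ and
\[
\frac{p(t,w)}{w}=1+\frac1\beta\Big[\frac Kw\Big]^\alpha\qquad\text{for }w\ge K .
\]
Substituting this in \eqref{y}, \eqref{treaty} and \eqref{intro} gives the formulas.
\end{proof}

\subsection{Proof of Theorem \ref{cal}}

We use the Cram\'er--Lundberg estimate in the following form \cite[Chapter VIII]{Si}. Let $(Z_n)$ be a non-lattice random walk with $\E[e^{\alpha Z_1}]=1$ and $\bar m=\E[Z_1e^{\alpha Z_1}]\in(0,\infty)$, and let $M=\max_{n\ge0}Z_n$. Then $e^{\alpha z}\Pro(M>z)\le1$, and
\begin{equation}\label{CL}
\lim_{z\to\infty}e^{\alpha z}\Pro(M>z)=H=\frac1{\alpha\bar m}\exp\Big\{-\sum_{n\ge1}\frac1n\E[\min\{1,e^{\alpha Z_n}\}]\Big\}.
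\end{equation}

\begin{lema}\label{D}
The function $D$ is positive and non-increasing on $(0,\infty)$.
\end{lema}

\begin{proof}
Positivity is Jensen's inequality. Fix $\lambda_0>0$, put $d=D(\lambda_0)$ and
\[
f(t)=F((t,\infty))-\mathbf 1_{[d,d+h]}(t),\qquad t\ge0 .
\]
Then $f\le0$ on $[d,d+h]$ and $f\ge0$ elsewhere. Also $\int f\,\der t=0$ because $F$ has mean $h$, and $\int fe^{-\lambda_0t}\der t=0$ by the choice of $d$.

For $\lambda>\lambda_0$, $e^{-\lambda t}$ is a convex function of $e^{-\lambda_0t}$. Subtract from it the affine function of $e^{-\lambda_0t}$ that agrees with it at $t=d$ and $t=d+h$. The difference is non-positive on $[d,d+h]$ and non-negative elsewhere. Hence $\int fe^{-\lambda t}\der t\ge0$. This says that $1-\widehat F(\lambda)\ge e^{-\lambda d}[1-e^{-\lambda h}]$, that is, $D(\lambda)\le d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cal}]
\emph{An upper bound for $V^F$.} The dates keep their law under $\Q$. Let $\Sigma_n$ be a sum of $n$ gaps, and put $Z_n=S_{\Sigma_n}$, $M=\max_{n\geq0}Z_n$ and $K_F=1/\EQ[e^M]$. At each date, the later gaps and increments of $S$ are independent of the past. So Lemma \ref{put} holds with $\Lambda=K_F\sup_ne^{S_{T_n}}$, by the same proof. The proof of \eqref{upper} is unchanged. Hence $V^F$ is at most the right side of \eqref{intro} for this $\Lambda$. For equally spaced dates there is equality.

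\emph{Small surplus.} The process $e^{\alpha S}$ is a $\Q$-martingale, and \eqref{CL} applies with $\alpha\bar m=2k^2h$. Let $H_F$ be the resulting constant. Conditioning on $S_{T_1}$, and using dominated convergence with $\EQ[e^{\alpha S_{T_1}}]=1$, we obtain
\begin{equation}\label{tail}
\Q(\Lambda>w)\sim B_Fw^{-\alpha},\qquad\mathrm{Put}(w)\sim\frac{B_F}{\beta}w^{-\beta},\qquad B_F=K_F^\alpha H_F,
\end{equation}
as $w\to\infty$. As $x\downarrow0$, the solution of \eqref{y} satisfies $y^\alpha\sim B_F/[\beta cx]$. The right side of \eqref{intro} is therefore asymptotic to
\[
\frac{\alpha B_F}{c\beta^2}\,y^{-\beta}\sim\frac{\alpha}{c\beta^2}\,B_F^{1/\alpha}\,[\beta cx]^{\beta/\alpha}.
\]
Thus $\limsup_{x\downarrow0}V^F/V^h\le[B_F/B_h]^{1/\alpha}$, where $B_h$ corresponds to the point mass at $h$.

\emph{Comparison of the constants.} We have
\[
\EQ[(e^{S_t}-1)^+]=e^{-\delta t}\Phi(a\sqrt t)-\Phi(-k\sqrt t),\qquad\EQ[\min\{1,e^{\alpha S_t}\}]=2\Phi(-k\sqrt t).
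\]
Since $2/\alpha-1=a/k$, Spitzer's identity and \eqref{CL} give
\[
\frac1\alpha\ln\frac{B_h}{B_F}=\sum_{n\ge1}\frac1n\big\{\E[g(\Sigma_n)]-g(nh)\big\},\qquad g(t)=e^{-\delta t}\Phi(a\sqrt t)+\frac ak\Phi(-k\sqrt t).
\]
Because $k^2-a^2=2\delta$, the two density terms in $g'$ cancel, and
\[
g(t)=\delta\int_t^\infty e^{-\delta s}\Phi(a\sqrt s)\,\der s .
\]
Let $\zeta=\delta+a^2/[2\sin^2\varphi]$, with $\varphi$ uniform on $(0,\pi/2)$. Craig's formula \cite{C} states that $\Phi(-s)=\frac1\pi\int_0^{\pi/2}e^{-s^2/[2\sin^2\varphi]}\der\varphi$ for $s\ge0$. It gives $e^{-\delta s}\Phi(-|a|\sqrt s)=\frac12\E[e^{-\zeta s}]$, and so
\[
g(t)=\frac\delta2\,\E\Big[\frac{e^{-\zeta t}}\zeta\Big]\quad\text{if }a\le0,\qquad g(t)=e^{-\delta t}-\frac\delta2\,\E\Big[\frac{e^{-\zeta t}}\zeta\Big]\quad\text{if }a>0 .
\]
Finally, $\sum_nn^{-1}[\widehat F(\lambda)^n-e^{-\lambda nh}]=\lambda D(\lambda)$. Hence
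\[
\frac1\alpha\ln\frac{B_h}{B_F}=\begin{cases}\frac\delta2\E[D(\zeta)]&\text{if }a\le0,\\ \delta D(\delta)-\frac\delta2\E[D(\zeta)]&\text{if }a>0.\end{cases}
\]
As $\zeta\ge\delta$, Lemma \ref{D} shows that this is at least $\frac\delta2\E[D(\zeta)]>0$ in both cases.
\end{proof}

\subsection{Proof of Theorem \ref{ev}}

\begin{proof}
Write $K,H,C,b,M$ for $K_h,H_h,C_h,b_2^h,M_h$. With the present $\vartheta$ we have $a=\eta/\sigma$ and $\beta=\theta_+/|\theta_-|$. The number $H$ is the constant in \eqref{CL} for the walk $(S_{nh})$, so $H\le1$. By \cite[Chapters IV and X]{Si}, $\ln H=-2\rho k\sqrt h+o(\sqrt h)$, where $\rho\approx0.583$. By \eqref{int} and dominated convergence, $K\to\beta/\alpha$. Hence $C\to1$, $b\le b_\infty$ and $b=b_\infty-O(\sqrt h)$. We take $h$ so small that $b>b_1$.

\emph{Properties of $v$.} Consider \eqref{v} for $r\in[0,h]$ and all real $x$. By \eqref{elem},
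\begin{equation}\label{vf}
v(r,x)=\frac{w(x)}{\theta_-}+\int_{-\infty}^x[f(r,s)-w(s)]\,\der s,\qquad f(r,x)=\EQ[\max\{w(x),Ke^{S_r+M}\}].
\end{equation}
Thus $v_x=f$. As a function of $x$, $f$ is positive and non-increasing. It is also log-convex, being a mixture of log-convex functions.

Under the measure with density $e^{S_r+\delta r}$ with respect to $\Q$, the variable $S_r$ has the law of $|\theta_-|[\eta r+\sigma W_r]$. It follows that $f(r,x)=e^{-\delta r}\E[f(0,x+\eta r+\sigma W_r)]$. The same identity holds for $w$, and hence for $v$. Therefore $v_r=\Lg^1v$ for $r>0$.

Since $M\ge0$ and $\EQ[Ke^M]=1$, we have $f(0,x)=1$ for $x\ge b$. Since $M$ has the law of $(S_h+M)^+$, we have $f(h,x)=f(0,x)$ for $x\le b$. Consequently
\begin{equation}\label{jump}
v(0,x)=v(h,x\wedge b)+(x-b)^+,
\end{equation}
and $v_x(h,\cdot)$ is at least $1$ on $(-\infty,b]$ and at most $1$ on $[b,\infty)$.

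\emph{Dependence on $r$ below the barrier.} For $x<b$ and $j\in\mathbb Z$ let
\[
\gamma_j(x)=\frac1h\int_0^h[f(r,x)-w(x)]\,e^{-2\pi ijr/h}\,\der r .
\]
Since $f(h,x)=f(0,x)$ there, $\Lg^1\gamma_j=[2\pi ij/h]\gamma_j$. Also $0\le f-w\le1$. Hence $\gamma_j(x)=A_je^{\theta_j[x-b]}$, where $\theta_j$ is the root with positive real part of $\frac12\sigma^2\theta^2+\eta\theta=\delta+2\pi ij/h$. For $j\ne0$,
\[
\operatorname{Re}\theta_j\ge\frac{\sqrt{2\pi|j|}}{\sigma\sqrt h}-\frac\eta{\sigma^2},\qquad|\theta_j|=O\big(\sqrt{|j|/h}\big).
\]
Letting $x\to-\infty$ and using \eqref{tail}, with the bound preceding \eqref{CL} for domination in $r$, we find $A_0=KH/\beta$.

By Jensen's inequality for the martingale $e^{S_r+\delta r}$, the function $e^{\delta r}f(r,b)$ is non-decreasing in $r$. As $f(0,b)=f(h,b)=1$, this gives $|f(r,b)-1|\le e^{\delta h}-1$. So $A_j=O(h)$ uniformly in $j\ne0$. By \eqref{vf}, for $x<b$,
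\[
v(r,x)=\frac K{\theta_-}e^{\theta_-[x-b]}+\frac{KH}{\beta\theta_+}e^{\theta_+[x-b]}+\omega(r,x),\qquad\omega(r,x)=\sum_{j\ne0}\frac{A_j}{\theta_j}\,e^{\theta_j[x-b]+2\pi ijr/h}.
\]
The function $\omega$ is $h$-periodic in $r$ and solves $\omega_r=\Lg^1\omega$. The bounds above give
\begin{equation}\label{osc}
|\omega|+|\omega_x|+|\omega_{xx}|=O(\varepsilon_h)\qquad\text{uniformly for }x\le b_1 .
\end{equation}

\emph{Matching.} On $[b_1,b_\infty]$ we have $\Lg^1V_\infty=0$, and the conditions at $b_\infty$ give
\[
V_\infty(x)=\frac{\beta}{\alpha\theta_-}e^{\theta_-[x-b_\infty]}+\frac1{\alpha\theta_+}e^{\theta_+[x-b_\infty]}.
\]
By \eqref{b2}, $e^{\theta_-[b-b_\infty]}=H^{-1/\alpha}$ and $e^{\theta_+[b-b_\infty]}=H^{\beta/\alpha}$. Therefore $v=CV_\infty+\omega$ on $[b_1,b)$.

Define $\tilde v=CV_\infty+\omega$ on $[0,b_1]$ and $\tilde v=v$ on $[b_1,\infty)$. This function is continuous, is $C^{1,2}$ for $r,x>0$, and has linear growth. By \eqref{osc}, $\tilde v\ge-O(\varepsilon_h)$ and $\tilde v(r,0)=O(\varepsilon_h)$. On $(0,b_1]$ we have $V_\infty'\ge V'_\infty(b_1)>1$, so $\tilde v_x\ge1$ there for small $h$. Together with \eqref{jump}, this gives
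\begin{equation}\label{div}
\tilde v(0,x)=\max_{0\le\xi\le x}\{\xi+\tilde v(h,x-\xi)\},\qquad\text{attained at }\xi=(x-b)^+ .
\end{equation}

\emph{The error in the HJB equation.} For $0<x<b_1$ and $u\in[0,1]$,
\[
\Lg^u\tilde v-\tilde v_r=C\Lg^uV_\infty+[\Lg^u-\Lg^1]\omega=C\Lg^uV_\infty+O(\varepsilon_h).
\]
For $x\ge b_1$, since $f_x\le0$,
\[
\Lg^u\tilde v-\tilde v_r=-[1-u]\Big\{\frac{\sigma^2[1+u]}2f_x+\mu f\Big\}\le f\,\Big(-\sigma^2\frac{f_x}f-\mu\Big)^+ .
\]
Both factors on the right are non-negative and non-increasing in $x$, the second by log-convexity. So the product is at most its value at $b_1$. That value is $O(\varepsilon_h)$ by \eqref{osc}, because the optimality of $u=1$ implies $\sigma^2V_\infty''+\mu V_\infty'\ge0$ at $b_1+$. We have shown that, uniformly in $(r,x)$,
\begin{equation}\label{res}
\max_{0\le u\le1}\Lg^u\tilde v-\tilde v_r\le O(\varepsilon_h),\qquad\Lg^{u_\infty(x)}\tilde v-\tilde v_r=O(\varepsilon_h).
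\end{equation}

\emph{Conclusion.} Take an admissible strategy for \eqref{km}, and let $r_t$ be the time from $t$ to the next date. Apply It\^o's formula to $e^{-\delta t}\tilde v(r_t,X_t)$ between dates, and use \eqref{div} at the dates. Stop at time $n$, or earlier if $X$ leaves $(1/n,n)$. By \eqref{res}, the expected discounted dividends plus the expected discounted terminal value of $\tilde v$ are at most $\tilde v(r,x)+O(\varepsilon_h)$. Let $n\to\infty$. No dividends are earned once $X$ reaches zero, and $\tilde v\ge-O(\varepsilon_h)$. Hence $U\le\tilde v+O(\varepsilon_h)$.

For the retention $u_\infty$ and the barrier $b$, the same computation is an equality up to $O(\varepsilon_h)$. Here $X_t\le x+\eta t+\sigma\int_0^tu_\infty(X_s)\,\der W_s$, so $\sup_te^{-\delta t}X_t$ is integrable and $e^{-\delta t}X_t\to0$ on the event of no ruin. By dominated convergence and $\tilde v(r,0)=O(\varepsilon_h)$, the terminal term is $O(\varepsilon_h)$ in the limit. This strategy therefore earns $\tilde v(r,x)+O(\varepsilon_h)$. Together with \eqref{osc}, this proves the theorem.
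\end{proof}

\end{document}
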